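# The Optimal Superlinear Rate for Equilibrium Points and Fixed Points in Euclidean Space at Almost Every Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone equilibrium problems and fixed point problems in $\mathbb R^d$ are studied through the anchored equation $z=Gz+v$, where $G$ is only assumed nonexpansive. A randomized derivative-free algorithm is given. For almost every $v$ for which a solution exists, its error after $n$ evaluations of $G$ is almost surely at most $n^{-(1/2-o(1))n}$. The exponent $1/2$ is optimal in every dimension. For uniformly bounded $G$ and $v$ uniform in a cube, the number of evaluations needed for accuracy $\varepsilon$ with fixed probability is asymptotic to $2\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $S:C\to C$ be nonexpansive. Let $\Phi:C\to H$ be $\alpha$-inverse-strongly monotone, which means that $\langle\Phi x-\Phi y,x-y\rangle\ge\alpha\|\Phi x-\Phi y\|^2$ with $\alpha>0$. Given $\Theta:C\times C\to\mathbb R$, write EP for the set of $x\in C$ with

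$$\Theta(x,y)+\langle\Phi x,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1}$$

Throughout, $\Theta$ obeys the conditions of Blum and Oettli [1]:

- (C1) $\Theta$ vanishes on the diagonal;
- (C2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}\Theta(tw+(1-t)x,y)\le\Theta(x,y)$;
- (C4) every function $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Its resolvent is denoted by $T_\rho$. Following [2, 3], Guo, Kang, and Kwun placed an anchor inside the resolvent and obtained the next result.

**Theorem 1** (see [4]). *Suppose that $\Omega=\operatorname{Fix}(S)\cap\mathrm{EP}\ne\emptyset$. Let $x_0\in C$ and*

$$x_{n+1}=\varpi_nx_n+(1-\varpi_n)ST_{\rho_n}\big[(1-\varsigma_n)x_n+\varsigma_nu_n-\rho_n\Phi x_n\big].$$

*Assume that $u_n\to u$, $\varsigma_n\in(0,1)$, $\varsigma_n\to0$, $\sum\varsigma_n=\infty$, and $\rho_{n+1}-\rho_n\to0$. Assume also that $\varpi_n$ and $\rho_n/(1-\varsigma_n)$ stay in compact subsets of $(0,1)$ and $(0,2\alpha)$, respectively. Then $x_n\to P_\Omega u$ in norm.*

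When the parameters are frozen, the stationary points of this scheme solve

$$x=ST_\rho\big[(1-\varsigma)x-\rho\Phi x+v\big]\tag{2}$$

with $v=\varsigma u$. For $\varsigma>0$ this is the regularized common solution problem. For $\varsigma=0$ and $S=I$, equation (2) is problem (1) for the operator $\Phi-v/\rho$. In both cases, if $0<\rho\le2\alpha(1-\varsigma)$, the substitution $x=ST_\rho z$ gives

$$z=Gz+v\tag{3}$$

with the nonexpansive mapping $G=((1-\varsigma)I-\rho\Phi)ST_\rho$. Our question is how fast an algorithm can solve (3).

In the worst case the answer is known. In high dimension the optimal residual has order $1/n$ [5, 6]. For contractions the optimal deterministic rate is geometric, even on the line [7], and derivatives do not improve the rate in high dimension [8]. Typical instances are studied by perturbing the data at random [9]. The closest result of this kind is due to Anagnostides and Sandholm.

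**Theorem 2** (see [10]). *Add independent Gaussian noise of variance $\sigma^2\le1$ to the entries of a $p\times q$ matrix game with payoffs in $[-1,1]$. With high probability, the extragradient method reaches duality gap $\varepsilon$ in $\operatorname{poly}(p,q,1/\sigma)\ln(1/\varepsilon)$ iterations.*

See [11] for random linear programs and [12] for random tilts in stochastic problems.

*Remark 3.* The rates in [10, 11] are linear. Superlinear convergence is usually derived from additional regularity, such as semismoothness [13], and Newton's method can fail for Lipschitz equations [14]. Explicit quasi-Newton rates of the form $(c/n)^{n/2}$ have been proved under strong monotonicity and a Lipschitz-type condition on the Hessian or Jacobian [15–17]. Mignot's theorem [18] makes the solution of (3) differentiable at almost every $v$ in finite dimension, but it gives no rate for the remainder. The average-case results of [19] concern smooth random functions of one variable.

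The purpose of this paper is to show that, in $\mathbb R^d$, a generic anchor can replace these regularity assumptions. For every nonexpansive $G$ and almost every $v$ for which (3) is solvable, one algorithm almost surely achieves

$$\ln\frac1{\|z_n-z\|}\ge\frac12\,n\ln n-O(n\ln\ln n)$$

after $n$ evaluations. No method improves the leading term, even for contractions of the line. For bounded $G$ and $v$ uniform in a cube, the dimension and the size of the cube enter the complexity only through an *additive* polynomial term. These rates concern (2) with fixed $\varsigma$. No rate is asserted for the limit $\varsigma\to0$.

The reason for the exponent is that the means of $DG$ over nested cubes form a bounded martingale. Across $n$ scales its typical increment is at most about $n^{-1/2}$, and a Newton step from a random point reduces the error by about this factor. The idea of square-summable deviations from affine maps goes back to Dorronsoro [20]. The algorithm also borrows from interpolation search [21], from the reuse of a difference Jacobian [22], and from safeguarding by averaged steps [23].

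## 2. Preliminaries

From now on $H=\mathbb R^d$, the mapping $G:H\to H$ is nonexpansive, and $F=I-G$. Then $F$ is $2$-Lipschitz and

$$\langle Fx-Fy,x-y\rangle\ge\tfrac12\|Fx-Fy\|^2.\tag{4}$$

Equation (3) reads $Fz=v$, and $\|Fy-v\|$ is called the *residual* of $y$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Frobenius norm. We use Rademacher's theorem and the area formula freely [24].

For $\ell\in\{1,\frac12,\frac14,\dots\}$, let $[y]_\ell$ be obtained by rounding each coordinate of $y$ down to a multiple of $\ell$. The *dyadic cube* of side $\ell$ containing $y$ is $Q_\ell(y)=[y]_\ell+[0,\ell)^d$. Let $D_\ell(y)$ be the mean of $DF$ over this cube, so that $\|D_\ell(y)\|\le2$.

For $K\ge1$, let $E_K$ be the set of $z$ such that $\|z\|\le K$ and

$$\|y-z\|\le K\|Fy-Fz\|\quad\text{whenever }\|Fy-Fz\|<1/K.\tag{5}$$

This set is compact and increases with $K$. We call $v$ *$K$-regular* if $v\in F(E_K)$. In that case (3) has exactly one solution.

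**Lemma 4** (see [25, 26]). *For $\rho>0$ and $x\in H$, there is a unique $y=T_\rho x\in C$ with $\rho\Theta(y,w)+\langle w-y,y-x\rangle\ge0$ for all $w\in C$. The mapping $T_\rho$ is firmly nonexpansive, and $\mathrm{EP}=\operatorname{Fix}(T_\rho(I-\rho\Phi))$. The mapping $I-\lambda\Phi$ is nonexpansive for $0\le\lambda\le2\alpha$ and averaged for $0<\lambda<2\alpha$.*

**Lemma 5.** *Let $Fz=v$ and $w_{t+1}=\frac12w_t+\frac12(Gw_t+v)$. The residuals of $w_t$ are nonincreasing, and*

$$\|Fw_t-v\|\le2\|w_0-z\|/\sqrt{t+1}.$$

*In particular, if $K$ is an integer, $z\in E_K$, and the residual is below $1/K$, then $16K^2$ steps reduce it at least by half.*

*Proof.* The iterated mapping is nonexpansive, so the step lengths $\frac12\|Fw_t-v\|$ do not increase. Now sum the standard inequality $\|w_{t+1}-z\|^2\le\|w_t-z\|^2-\frac14\|Fw_t-v\|^2$. The last assertion follows from (5). □

**Lemma 6.**

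(a) *Almost every $v\in F(H)$ is $K$-regular for some $K$.*

(b) *If $G$ is $(1-\varsigma)$-Lipschitz with $\varsigma>0$, then each $v$ is $K$-regular for $K=\max\{1,\|G0+v\|\}/\varsigma$.*

(c) *Let $V$ be an axis-parallel cube of side $\sigma$, and let $\|Gy+v\|\le R$ for all $y\in H$ and $v\in V$. If $K\ge R\ge1$, the fraction of $V$ that is not $K$-regular is at most $80d^3R/(\sigma K)$.*

*Proof.* (a) The points where $DF$ is undefined or singular have a null image. We may therefore assume that $v=Fz$ with $DF(z)$ invertible. Then there are $c,r>0$ with $\|Fy-v\|\ge c\|y-z\|$ for $\|y-z\|\le r$. If $y=z+te$ with $\|e\|=1$ and $t\ge r$, then (4) gives

$$\|Fy-v\|\ge\langle Fy-v,e\rangle\ge\langle F(z+re)-v,e\rangle\ge c^2r/2.$$

Thus $z\in E_K$ for large $K$.

(b) A solution exists by the contraction principle, and $\|Fy-Fz\|\ge\varsigma\|y-z\|$.

(c) For $\eta>0$, the mapping $f=(F+\eta I)^{-1}$ is monotone and Lipschitz on $H$, and $\|f\|\le R$ on $V$. We first use a volume argument as in [27]. Put $\lambda=\sigma/(2dR)$. The mapping $I+\lambda f$ is injective and sends $V$ into a cube of side $\sigma(1+1/d)$. All singular values of $I+\lambda Df$ are at least $1$, and the largest is at least $\lambda\|Df\|$. By the area formula, the mean of $\|Df\|$ over $V$ is at most $(1+1/d)^d/\lambda\le6dR/\sigma$.

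Apply the one-sided Hardy–Littlewood maximal inequality along lines in each of the $2d$ directions $e=\pm e_r$. Outside a fraction $72d^3R/(\sigma K)$ of $V$, we get

$$\|f(v+te)-f(v)\|\le\frac{Kt}{6d}\quad\text{whenever }t>0\text{ and }v+te\in V.$$

Discard also the points within $3\sqrt d/K$ of $\partial V$. They form a fraction at most $6d^{3/2}/(\sigma K)$.

Take a remaining $v$ and a vector $w$ with $0<\|w\|\le3/(2K)$. Put $p=f(v+w)-f(v)$ and $t=2\sqrt d\|w\|$. Choose $e=\pm e_r$ with $\langle p,e\rangle\ge\|p\|/\sqrt d$. Monotonicity at the points $v+te$ and $v+w$ yields

$$\|p\|\|w\|\le\langle p,te-w\rangle\le\langle f(v+te)-f(v),te-w\rangle\le\frac{Kt}{6d}\cdot\frac{3t}2=K\|w\|^2.\tag{6}$$

Now let $\eta=1/m\to0$. By Fatou's lemma, all $v$ outside a fraction $80d^3R/(\sigma K)$ are retained for infinitely many $m$. Along a subsequence of these, $f(v)\to z$, where $Fz=v$ and $\|z\|\le R$. If $\|Fy-v\|<1/K$, apply (6) with $w=Fy+\eta y-v$ and pass to the limit. This gives (5). □

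**Lemma 7.** *Let $x,x'$ be independent and uniform in a dyadic cube of side $\ell$. Let $h\le\ell$ be a dyadic length and let $J$ be a matrix with $\|J\|\le2$. Then*

$$\big(\mathbb E\|Fx-Fx'-J(x-x')\|^2\big)^{1/2}\le\sqrt d\,\ell\,\big(\mathbb E\|D_h(x)-J\|_2^2\big)^{1/2}+8d^{3/2}h.$$

*Proof.* The mapping $f=F-J$ is $4$-Lipschitz. Suppose that two points $p,p'$ of the cube differ only in coordinate $r$, and consider the row of subcubes of side $h$ that contains them. In each subcube, the means of $f$ over the two faces normal to $e_r$ differ by $h(D_h-J)e_r$. Moreover, $f(p)$ is within $4\sqrt d\,h$ of the mean over a face of its own subcube, and likewise for $p'$. Telescoping gives

$$\|f(p)-f(p')\|\le8\sqrt d\,h+\int_\Lambda\|(D_h-J)e_r\|,$$

where $\Lambda$ is the chord of the cube through $p$ in direction $e_r$.

Pass from $x$ to $x'$ by changing one coordinate at a time. Each intermediate point is uniform in the cube, so the $r$th integral has $L^2$ norm at most $\ell(\mathbb E\|(D_h(x)-J)e_r\|^2)^{1/2}$. Sum over $r$ and apply the Cauchy–Schwarz inequality. □

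**Lemma 8.** *Let $K\ge d$. Divide a dyadic cube $Q$ of side $\ell$ into dyadic cubes of side $h\le\ell/(32\sqrt d\,K^2)$. If at least half of them meet $E_K$, then the mean $J$ of $DF$ over $Q$ satisfies $\langle Je,e\rangle\ge1/(32K^2)$ for every unit vector $e$.*

*Proof.* Put $t=\ell/(4K)$. For $z\in E_K$ we have $\|F(z+te)-Fz\|\le2t<1/K$, so this norm is at least $t/K$ by (5). Hence, if the subcube of $x$ meets $E_K$,

$$\|F(x+te)-Fx\|\ge t/K-4\sqrt d\,h\ge t/(2K).$$

By (4), the nonnegative function $\psi(x)=\langle F(x+te)-Fx,e\rangle$ is at least $t/(8K^2)$ at such points. The set $Q'=Q\cap(Q-te)$ has measure at least $\frac34|Q|$, so such points occupy measure at least $\frac14|Q|$ in $Q'$. Since $\langle DF\,e,e\rangle\ge0$, we obtain

$$\frac{t|Q|}{32K^2}\le\int_{Q'}\psi=\int_0^t\!\!\int_{Q'+re}\langle DF(x)e,e\rangle\,dx\,dr\le t|Q|\langle Je,e\rangle.\qquad\square$$

The last lemma is the classical energy inequality; see [28].

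**Lemma 9.** *Let $X_j\ge0$ be finitely many random variables adapted to a filtration $(\mathcal H_j)$. If $\mathbb E[\sum_{k\ge j}X_k\mid\mathcal H_j]\le M$ for all $j$, then $\mathbb P(\sum X_j\ge t)\le2e^{-t/(2M)}$.*

*Proof.* We have $(\sum X_j)^p\le p!\sum_{j_1\le\dots\le j_p}X_{j_1}\cdots X_{j_p}$. Successive conditioning bounds the expectation by $p!M^p$. Thus $\mathbb E\exp(\sum X_j/(2M))\le2$. □

## 3. Main Results

We begin with the algorithm. Arithmetic is exact, and the cost is the number of evaluations of $G$. The large powers below are chosen to keep the proof short and have not been optimized.

Fix an integer $A\ge\max\{10,d+2\}$. For $i\ge1$, put

$$a_i=A(i+100),\qquad b_i=2^i,\qquad s_i=a_i^{47}b_i^2.$$

Start from $y=0$ and $\ell=1$, and perform rounds $i=1,2,\dots$. Round $i$ consists of $s_i$ stages. With $a=a_i$, $b=b_i$, and $\ell_k=\ell b^{-k}$, each stage has four steps.

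*Step 1.* While $\|Fy-v\|>a^{-12}\ell$, replace $y$ by $\frac12y+\frac12(Gy+v)$.

*Step 2.* Draw $U_0,\dots,U_{a-1}$ independently and uniformly from $[0,1)^d$. Put $y_0=y$ and $q_0=[y]_\ell+\ell U_0$. For $1\le r\le d$, let $q^r$ be the one of the two points $q_0\pm\frac\ell2e_r$ that lies in $Q_\ell(y)$. Define a matrix $B$ by $B(q^r-q_0)=Fq^r-Fq_0$. If $B$ is singular, replace it by $I$.

*Step 3.* For $k=0,\dots,a-1$, put

$$q_k=[y_k]_{\ell_k}+\ell_kU_k,\qquad y_{k+1}=q_k-B^{-1}(Fq_k-v).\tag{7}$$

*Step 4.* Replace $y$ by $y_a$ if $y_a$ has a smaller residual. Replace $\ell$ by $\ell_a$.

Steps 2–4 use $a+d+1$ evaluations. By Lemma 5, Step 1 terminates whenever (3) is solvable. Let $z_n$ be a point of least residual among the first $n$ evaluation points.

**Theorem 10.** *Let $G:\mathbb R^d\to\mathbb R^d$ be nonexpansive.*

(i) *For almost every $v$ for which (3) is solvable, the solution $z$ is unique and, with probability one,*

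$$\|z_n-z\|\le\left(\frac{(A\ln n)^{54}}n\right)^{n/2}\tag{8}$$

*for all sufficiently large $n$.*

(ii) *There is a set $X\subset\mathbb R^d$, depending on the random draws and of expected Lebesgue measure at most $e^{-A^2}$, such that (8) holds for every $A$-regular $v\notin X$ and every $n\ge(200A)^{48}$.*

The proof consists of five conclusions. In the first four we fix a round $i$ and write $a,b,s$ for $a_i,b_i,s_i$. Note that $a\ge\max\{1000,d\}$. Put

$$\gamma=a^{-11},\qquad\tau=a^{-17}/b.$$

Number the stages $j=0,\dots,s-1$. At stage $j$, the length $\ell$ has the deterministic value $h_j=h_0b^{-aj}$, where $h_0\le1$. We use this formula to define $h_j$ for all $j\ge0$.

Given $z\in\mathbb R^d$, put $J_j=D_{h_j}(z)$. The *ideal points* of stage $j$ are the $a+d$ points $q_k,q^r$ that would be obtained if $y$ and all $y_k$ were equal to $z$. The *level* of $q_k$ is $k$, and that of $q^r$ is $0$. With $\bar z=[z]_{h_{j+2}}$, call stage $j$ *good for $z$* if the following hold:

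- (G1) the distance from $\bar z$ to $\partial Q_{\ell_k}(z)$ exceeds $2\gamma\ell_k$ for $0\le k<a$;
- (G2) $\|Fq-F\bar z-J_j(q-\bar z)\|\le\tau\ell_k$ for each ideal point $q$, where $k$ is its level;
- (G3) $\langle J_je,e\rangle\ge1/(32a^2)$ for all unit vectors $e$.

These conditions depend on $z$ and the draws, but not on the actual iterates. For $k<a$ we have

$$h_{j+2}\le b^{-a-1}\ell_k,\qquad4\sqrt d\,h_{j+2}\le\tau\ell_k\le\gamma\ell_k.\tag{9}$$

**Conclusion 1.** If $z\in E_a$, $v=Fz$, and the stage is good for $z$, then $\|Fy_a-v\|\le a^{-12}\ell_a$.

*Proof.* By (G1) and (9), the inequality $\|y_k-z\|\le\gamma\ell_k$ implies $Q_{\ell_k}(y_k)=Q_{\ell_k}(z)$. The actual points of level $k$ are then the ideal ones. For $k=0$ the inequality holds by Step 1 and (5).

By (G2) and (9), every ideal point of level $k$ satisfies

$$\|Fq-v-J_j(q-z)\|\le2\tau\ell_k.$$

Comparing $q^r$ with $q_0$ gives $\|(B-J_j)e_r\|\le8\tau$. Hence $\|B-J_j\|\le8\sqrt d\,\tau\le1/(64a^2)$. By (G3), the difference matrix $B$ is invertible and $\|B^{-1}\|\le64a^2$.

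If $q_k$ is ideal, then $\|q_k-z\|\le\sqrt d\,\ell_k$, and (7) gives

$$\|y_{k+1}-z\|\le64a^2\|B(q_k-z)-(Fq_k-v)\|\le64a^2(8d+2)\tau\ell_k\le a^{-13}\ell_{k+1}.$$

By induction this holds for all $k<a$. Since $F$ is $2$-Lipschitz, the claim follows. □

In the next two conclusions, $z$ is uniform in $[-2a,2a)^d$ and independent of the draws. Let $\mathcal G_j$ be generated by $[z]_{h_j}$ and the draws of the stages before $j$. Then $J_j=\mathbb E[DF(z)\mid\mathcal G_j]$ is a martingale with $\|J_j\|_2^2\le4d$.

**Conclusion 2.** The probability that (G1) or (G2) fails in at least $sa^{-6}$ stages is at most $2e^{-a^3/16}$.

*Proof.* Let $X_j$ be the indicator of such a failure at stage $j$. It is $\mathcal G_{j+2}$-measurable. Put $V_j=\mathbb E[\|J_{j+2}-J_j\|_2^2\mid\mathcal G_j]$.

If (G1) fails, then $z$ is within $3\gamma\ell_k$ of $\partial Q_{\ell_k}(z)$ for some $k$. Given $\mathcal G_j$, this has probability at most $6ad\gamma\le6a^{-9}$.

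Let $q$ be an ideal point of level $k$. Given $\mathcal G_j$ and $Q_{\ell_k}(z)$, the points $q$ and $z$ are independent and uniform in that cube. Apply Lemma 7 with $J=J_j$ and $h=h_{j+2}$. Replacing $z$ by $\bar z$ adds at most $4\sqrt d\,h$. After averaging over the cube $Q_{\ell_k}(z)$, we obtain

$$\mathbb E\big[\|Fq-F\bar z-J_j(q-\bar z)\|^2\mid\mathcal G_j\big]\le2d\ell_k^2V_j+288d^3h_{j+2}^2.$$

There are at most $2a$ ideal points. Markov's inequality and (9) therefore give

$$\mathbb E[X_j\mid\mathcal G_j]\le6a^{-9}+4a^{36}b^2V_j+576a^{38}4^{-a}\le7a^{-9}+4a^{36}b^2V_j.$$

Orthogonality of martingale increments, applied separately to even and odd indices, gives $\mathbb E[\sum_{k\ge j}V_k\mid\mathcal G_j]\le8d$. Bounding $X_j+X_{j+1}$ by $2$, we deduce

$$\mathbb E\Big[\sum_{j\le k<s}X_k\,\Big|\,\mathcal G_{j+2}\Big]\le2+7sa^{-9}+32a^{37}b^2\le8sa^{-9}.$$

Now apply Lemma 9 with $\mathcal H_j=\mathcal G_{j+2}$. □

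**Conclusion 3.** The probability that $z\in E_a$ and (G3) fails in at least $sa^{-6}$ stages is at most $e^{-a^3/16}$.

*Proof.* Let $N_j$ count the failures of (G3) before stage $j$, and put

$$Y_j=2^{N_j}\,\mathbf 1\{Q_{h_j}(z)\cap E_a\ne\emptyset\}.$$

Failure at stage $j$ is $\mathcal G_j$-measurable. When it occurs, Lemma 8 shows that fewer than half of the cubes of side $h_{j+1}$ in $Q_{h_j}(z)$ meet $E_a$. Thus $(Y_j)$ is a supermartingale, and $\mathbb EY_s\le1$. The probability in question is at most $2^{-sa^{-6}}\le e^{-a^3/16}$. □

Let $X^{(i)}$ be the image under $F$ of the set of $z\in E_a$ for which at least $2sa^{-6}$ stages of round $i$ are not good. Since $F$ is a homeomorphism of $E_a$ onto its image, membership in $X^{(i)}$ is jointly measurable in $v$ and the draws. Also, $F$ increases volume by a factor of at most $2^d$. Conclusions 2 and 3 give

$$\mathbb E|X^{(i)}|\le3(8a)^de^{-a^3/16}\le e^{-2a^2}.\tag{10}$$

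Write $m_i=a_is_i=a_i^{48}4^i$ for the number of steps (7) in round $i$.

**Conclusion 4.** If $v$ is $a_i$-regular and $v\notin X^{(i)}$, then round $i$ uses at most $m_i/i$ evaluations besides the $m_i$ evaluations at the points $q_k$.

*Proof.* By Conclusion 1, Step 1 does nothing after a good stage of the same round. So it is active in at most $1+2sa^{-6}$ stages.

Consider any stage except the first of the whole run, and let $a',\ell'$ be the parameters of the preceding stage. The initial residual is at most $(a')^{-12}\ell'<1/a$. Since $a'\ge a/2$ and $\ell'\le b^a\ell$, at most $ia+12\le2a^2$ halvings are needed. By Lemma 5, they cost at most $32a^4\le a^5$ evaluations. The same lemma bounds the cost in the very first stage by $4a^{26}$, because $\|z\|\le a$.

The total cost of Step 1 in the round is thus at most $(1+2sa^{-6})a^5+4a^{26}\le s$. The points $q^r$ and $y_a$ add $(d+1)s$ evaluations. Finally, $(d+2)s\le As\le m_i/i$. □

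**Conclusion 5.** Assertions (i) and (ii) hold.

*Proof.* Suppose that the hypotheses of Conclusion 4 hold for all $i\ge i_0$, and let $n_0$ be the number of evaluations before round $i_0$. Let the $n$th evaluation belong to a round $i>i_0$, in a stage preceded by $t$ stages of that round. We have $4\le m_{k+1}/m_k\le8$ for all $k$. Hence $n\ge m_{i-1}\ge m_i/8$, and

$$n-n_0\le\sum_{k<i}\Big(1+\frac1k\Big)m_k+(t+1)a_i+\frac{m_i}i\le3m_i.\tag{11}$$

Let $a',\ell'$ be the parameters of the preceding stage. The residual of $z_n$ is at most $(a')^{-12}\ell'$, so $\|z_n-z\|\le\ell'$ by (5). Moreover,

$$\log_2\frac1{\ell'}\ge\sum_{k<i}km_k+(t-1)ia_i.$$

Combine this with (11), using $i/k\le i-k+1$ and $m_k\le4^{k-i}m_i$. The result is

$$i(n-n_0)-\log_2\frac1{\ell'}\le\sum_{k<i}\Big(i-k+\frac ik\Big)m_k+2ia_i+m_i\le3m_i\le24n.$$

If $in_0\le n$, then $n_0\le n/2$, and (11) gives $4^i\ge n/(6a_i^{48})$. Therefore

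$$\|z_n-z\|\le2^{(25-i)n}\le\Big(\frac{6\cdot2^{50}a_i^{48}}n\Big)^{n/2}\le\Big(\frac{a_i^{54}}n\Big)^{n/2}.$$

From $n\ge1000^{48}4^{i-1}$ we get $i+100\le\ln n$. Thus $a_i\le A\ln n$, and the condition $in_0\le n$ holds for large $n$. This proves (8) for such $n$.

For (i), Lemma 6(a) shows that almost every $v\in F(H)$ is $a_i$-regular for all large $i$. By (10) and the Borel–Cantelli lemma, almost every $v$ almost surely belongs to only finitely many sets $X^{(i)}$. So a finite $i_0$ exists.

For (ii), take $X=\bigcup_iX^{(i)}$, whose expected measure is at most $e^{-A^2}$ by (10). Here $i_0=1$ and $n_0=0$, and the first round ends within $2m_1<(200A)^{48}$ evaluations. Theorem 10 is proved. □

We turn to optimality. A *method* is any measurable rule that chooses evaluation points of $G$ successively and returns an estimate $z_n$ after $n$ evaluations. It may use $v$, random numbers, and all earlier values of $G$.

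**Theorem 11.** *Let $d\ge1$ and $0<\theta<1$. There is a random $\theta$-Lipschitz mapping $G:\mathbb R^d\to\mathbb R^d$ with $\sup\|G\|\le1$ that has the following properties for almost every $v$. For every method, with probability one,*

$$\|z_n-z\|>\left(\frac1{n(\ln n)^{15}}\right)^{n/2}\tag{12}$$

*for all sufficiently large $n$. Moreover, the probability that (12) fails at a given $n$ tends to zero uniformly over all methods.*

By Fubini's theorem, every method therefore admits one fixed $G$ for which (12) eventually holds, almost surely, at almost every $v$.

It suffices to treat $d=1$, since a scalar mapping $g$ can be replaced by $y\mapsto(g(y_1),0,\dots,0)$. For $k\ge0$, put

$$\beta_k=\frac1{4\sqrt{k+3}\,\ln(k+3)},\qquad c_k=2\big\lceil\sqrt{k+3}\,\ln^7(k+3)\big\rceil,\qquad l_0=1,\quad l_{k+1}=\frac{l_k}{c_k}.$$

The intervals of generation $k$ are $[ml_k,(m+1)l_k)$, $m\in\mathbb Z$. To each interval $I$ of each generation attach an independent variable $\xi_I$, uniform in $[-1,1]$. Let $f_0=0$. If $f_k$ has slope $p$ on an interval $I$ of generation $k$, define

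$$f_{k+1}(w)=f_k(w)+\beta_k\xi_I(1-p^2)\operatorname{dist}(w,\partial I),\qquad w\in I.$$

Since $c_k$ is even, $f_{k+1}$ is affine on the intervals of generation $k+1$. Its slopes $p'$ inside $I$ satisfy

$$1+p'=(1+p)\big(1\pm\beta_k\xi_I(1-p)\big),\qquad1-p'=(1-p)\big(1\mp\beta_k\xi_I(1+p)\big).\tag{13}$$

Thus all slopes lie in $(-1,1)$. The uniform limit $f$ is $1$-Lipschitz and agrees with $f_k$ at the endpoints of generation $k$. In particular, it vanishes on $\mathbb Z$.

Put $\lambda=\theta/(1+\theta)$, $M(w)=w+\lambda f(w)$, and $M_k(w)=w+\lambda f_k(w)$. These are increasing bijections of the line. Define

$$Gy=y-M^{-1}(y)=\lambda f(M^{-1}(y)).$$

Then $|G|\le1$, the Lipschitz constant of $G$ is at most $\lambda/(1-\lambda)=\theta$, and the solution of (3) is $z=M(v)$.

Given $v$, let $I_k$ be the interval of generation $k$ that contains it. Let $p_k$ be the slope of $f_k$ on $I_k$, and put $\xi_k=\xi_{I_k}$ and $t_k=\operatorname{dist}(v,\partial I_k)/l_k$.

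**Conclusion 6.** For every $v$, almost surely $\inf_k(1-p_k^2)>0$. For almost every $v$,

$$\sum_{j<k}(\beta_jc_jt_j)^{-1/2}=o(k/\ln k).\tag{14}$$

*Proof.* By (13), each of $1+p_k$ and $1-p_k$ is a product $\prod_{j<k}(1+\eta_j)$, where the $\eta_j$ are martingale differences with $|\eta_j|\le2\beta_j\le\frac12$. Since $\sum\beta_j^2<\infty$, both $\sum\eta_j$ and $\sum\eta_j^2$ converge almost surely. The products therefore have positive limits.

If $v$ is uniform in $[m,m+1)$, then $t_j$ is uniform in $[0,\frac12]$, so $t_j^{-1/2}$ has mean $2\sqrt2$. Also $\beta_jc_j\ge\frac12\ln^6(j+3)$. Hence the series

$$\sum_j\frac{\ln(j+3)}{j+3}(\beta_jc_jt_j)^{-1/2}$$

has finite mean and converges for almost every $v$. Kronecker's lemma gives (14). □

**Conclusion 7.** The assertions of Theorem 11 hold for every $v$ satisfying (14).

*Proof.* Put $Z_j=[M_j(v)-3l_j,M_j(v)+3l_j]$. These intervals are nested, because $|M_{j+1}(v)-M_j(v)|\le l_j/8$ and $l_{j+1}\le l_j/2$. The interval $M(I_j)=M_j(I_j)$ has length at most $2l_j$ and contains both $z$ and $M_j(v)$. Thus $Z_j$ contains $M(I_j)$ and $[z-l_j,z+l_j]$.

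Fix a method and $n$. List the first $n$ evaluation points, followed by $z_n$. Let $\nu_j$ be the position of the first listed point in $Z_j$, with $\nu_j=\infty$ if there is none. Let $\mathcal F_j$ be generated by the random numbers of the method and all the variables $\xi_I$ except $\xi_j,\xi_{j+1},\dots$. The omitted variables affect $G$ only inside $M_j(I_j)\subset Z_j$. Consequently $\nu_j$, and the listed point at that position, are $\mathcal F_j$-measurable.

Fix $\mu>0$ and consider the events

$$W_j=\{\nu_{j+1}=\nu_j<\infty,\ 1-p_j^2\ge\mu\}\in\mathcal F_{j+1}.$$

Given $\mathcal F_j$, the number $M_{j+1}(v)$ is uniform in an interval of length $2\lambda\beta_j(1-p_j^2)t_jl_j$. On $W_j$ it lies within $3l_{j+1}$ of an $\mathcal F_j$-measurable point. Hence

$$\mathbb P(W_j\mid\mathcal F_j)\le\min\Big\{1,\frac3{\lambda\mu\beta_jc_jt_j}\Big\}\le\pi_j,\qquad\pi_j=\Big(\frac3{\lambda\mu\beta_jc_jt_j}\Big)^{1/2}.$$

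Successive conditioning gives $\mathbb E\exp(\sum_{j<k}\mathbf 1_{W_j})\le\exp(2\sum_{j<k}\pi_j)$.

Take $k=n+\lceil n/\ln n\rceil$. If $|z_n-z|\le l_k$, then $1\le\nu_0\le\dots\le\nu_k\le n+1$. So $\nu_{j+1}=\nu_j$ for at least $k-n$ indices $j<k$. By Markov's inequality and (14),

$$\mathbb P\Big(|z_n-z|\le l_k,\ \inf_j(1-p_j^2)\ge\mu\Big)\le\exp\Big(-(1-o(1))\frac n{\ln n}\Big).$$

The right side is summable and does not depend on the method. Apply the Borel–Cantelli lemma, and then let $\mu\downarrow0$ using Conclusion 6. It follows that $|z_n-z|>l_k$ eventually, almost surely, and that $\mathbb P(|z_n-z|\le l_k)\to0$ uniformly over methods. Finally,

$$\ln(1/l_k)\le k\ln c_k=\tfrac12n\ln n+7n\ln\ln n+O(n),$$

so $l_k$ exceeds the right side of (12) for large $n$. Theorem 11 is proved. □

The two theorems determine the smoothed complexity. Fix $R\ge1$, $0<\sigma\le1$, and $0<\delta<1$, and let $v$ be uniform in $[0,\sigma]^d$. Let $N(\varepsilon)$ be the least $n$ for which some method achieves $\mathbb P(\|z_n-z\|\le\varepsilon)\ge1-\delta$ for every nonexpansive $G$ with $\sup\|G\|\le R$. Here $z$ exists by Brouwer's theorem and is almost surely unique by Lemma 6(a).

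**Corollary 12.** *For each $\eta>0$ there is a constant $c$, depending only on $\eta$, such that for $0<\varepsilon<e^{-e}$,*

$$N(\varepsilon)\le\Big(\frac{2dR}{\sigma\delta}\Big)^{c}+(2+\eta)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*For fixed $d,R,\sigma,\delta$,*

$$\lim_{\varepsilon\to0}N(\varepsilon)\,\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}=2.$$

*Proof.* Take $A=\lceil160d^3(R+\sqrt d)/(\sigma\delta)\rceil$. By Lemma 6(c), $v$ fails to be $A$-regular with probability at most $\delta/2$. Also $\mathbb P(v\in X)\le\sigma^{-d}e^{-A^2}\le A^Ae^{-A^2}\le\delta/2$. So Theorem 10(ii) applies with probability at least $1-\delta$.

Write $L=\ln(1/\varepsilon)$, and choose $\eta'>0$ with $(1-\eta')(2+\eta)>2$. For $n\ge A^{c'}$, with $c'$ depending only on $\eta$, the bound (8) is valid and is at most $n^{-(1-\eta')n/2}$. If also $n\ge(2+\eta)L/\ln L$, this is at most $e^{-L}$ as soon as $L$ exceeds a constant depending on $\eta$. Smaller $L$ are covered by increasing $c'$. The upper bound follows.

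For the lower bound, let $0<\eta<2$ and $n=\lfloor(2-\eta)L/\ln L\rfloor$. For small $\varepsilon$, the right side of (12) exceeds $\varepsilon$. By Theorem 11 and dominated convergence in $v$, the success probability for the random mapping $G$ tends to zero, uniformly over methods that use at most $n$ evaluations. Hence $N(\varepsilon)>n$ for small $\varepsilon$. □

Finally, we return to equilibrium problems.

**Corollary 13.** *Let $C\subset\mathbb R^d$, $\Theta$, $\Phi$, and $S$ be as in Section 1. Let $0\le\varsigma<1$ and $0<\rho\le2\alpha(1-\varsigma)$. Run the algorithm with $G=((1-\varsigma)I-\rho\Phi)ST_\rho$, and put $x_n=ST_\rho z_n$. Each evaluation uses $T_\rho$, $S$, and $\Phi$ once.*

(a) *Let $\varsigma>0$ and $v=\varsigma u$. For almost every anchor $u$, the distance from $x_n$ to the unique solution $x_\varsigma(u)$ of (2) is almost surely at most the right side of (8) for all large $n$.*

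(b) *Let $\varsigma=0$, $S=I$, and $v=\rho w$. For almost every $w$ such that problem (1) with the operator $\Phi-w$ is solvable, its solution is unique and $x_n$ converges to it with the same bound.*

(c) *If $\Omega\ne\emptyset$ and $\rho<2\alpha$ is fixed, then $x_\varsigma(u)\to P_\Omega u$ as $\varsigma\downarrow0$, for every $u$.*

*Proof.* By Lemma 4, $\Psi=(1-\varsigma)I-\rho\Phi$ and $G$ are $(1-\varsigma)$-Lipschitz. The formulas $x=ST_\rho z$ and $z=\Psi x+v$ give a bijection between the solutions of (3) and those of (2), and $\|x_n-x\|\le\|z_n-z\|$. Thus (a) and (b) follow from Theorem 10(i).

Part (c) is a variant of Browder's theorem [29], and we include the short argument. Let $p\in\Omega$, $x=x_\varsigma(u)$, and $y=T_\rho(\Psi x+\varsigma u)$, so that $x=Sy$. Then

$$\|x-p\|\le\|y-p\|\le(1-\varsigma)\|x-p\|+\varsigma\|u-p\|,$$

so $x$ and $y$ remain bounded. Firm nonexpansiveness gives

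$$\|y-p\|^2\le\|y-p\|\|x-p\|+\varsigma\langle y-p,u-x\rangle,$$

and hence $\langle y-p,u-x\rangle\ge0$. Any cluster point $(\bar x,\bar y)$ as $\varsigma\downarrow0$ satisfies $\bar y=T_\rho(I-\rho\Phi)\bar x$, $\bar x=S\bar y$, and $\|\bar x-p\|\le\|\bar y-p\|$. Since $T_\rho(I-\rho\Phi)$ is averaged, this forces $\bar y=\bar x\in\Omega$. Thus $\langle\bar x-p,u-\bar x\rangle\ge0$ for all $p\in\Omega$, which means that $\bar x=P_\Omega u$. □

*Remark 14.* In case (a), Lemma 6(b) and Theorem 10(ii) give an explicit starting index for the bound. The exponent $1/2$ is optimal in both (a) and (b). To see this, take $G$ from Theorem 11 with $\theta<1-\varsigma$, and put $C=\mathbb R^d$, $\Theta=0$, $S=I$, and $\Phi=((1-\varsigma)I-G)/\rho$. This operator is inverse-strongly monotone with $\alpha=\rho/(2(1-\varsigma))$, and (2) becomes (3).
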